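# A $(2+o(1))\ln k$-competitive Algorithm for Generalized Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized caching is the problem of serving page requests with a cache of size $k$, when every page has its own size (at least 1) and its own loading cost. Adamaszek, Czumaj, Englert, and Räcke gave a randomized $O(\log k)$-competitive algorithm by rounding a linear program with knapsack cover inequalities.

We give a randomized algorithm with competitive ratio $(2+o(1))\ln k$ against an oblivious adversary. This is within a factor $2+o(1)$ of the lower bound for classic paging, and no online algorithm achieves a constant below 2 relative to the optimum of that linear program. Against an offline cache of size $h\le k$, the ratio is $(2+o(1))\ln\rho$, where $\rho=k/(k-h+1)$ and $o(1)$ refers to $\rho\to\infty$. If no page is larger than $k-h$, the ratio is $(1+o(1))\ln\rho$, which is optimal including the leading constant.

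## 1 INTRODUCTION

In the *paging problem*, a fast memory with room for $k$ pages serves a sequence of requests. Every requested page has to be in this *cache*, and loading a page costs one unit. In *generalized caching*, page $p$ has a size $w_p\ge1$ and a loading cost $c_p\ge0$, and the cached pages may have total size at most $k$. The case of unit sizes is called *weighted caching*. The cases $c_p=w_p$ and $c_p=1$ are the *bit model* and the *fault model*.

We study randomized *online* algorithms, which serve each request without knowing the later ones. The request sequence is fixed in advance, and caches are initially empty. We compare the expected cost with $\mathrm{OPT}_h$, the optimal offline cost for a cache of size $h\le k$. The standard competitive ratio is the case $h=k$. The algorithm knows $k$, $h$, and an upper bound $w_{\max}\le h$ on the page sizes; one may always take $w_{\max}=h$. We write
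$$\rho:=\frac{k}{k-h+1}.$$

### 1.1 Related Work

Sleator and Tarjan [14] showed that the deterministic competitive ratio of paging is $\rho$. The bound $k$ extends to generalized caching [6], and so does the bound $\rho$, by Young's Landlord algorithm [17].

For randomized paging with $h=k$, Fiat et al. [8] proved the lower bound $H_k=\ln k+O(1)$, and McGeoch and Sleator [13] matched it. For $h<k$, Young [16] gave bounds of $(1-o(1))\ln\rho$ and $(2+o(1))\ln\rho$. Bansal, Buchbinder, and Naor [2] obtained $O(\log\rho)$ for weighted caching. Kesselheim et al. [12] recently rederived the logarithmic bound for weighted caching by a minimax argument.

For pages of different sizes, Irani [11] achieved $O(\log^2k)$ in the bit and fault models. Bansal, Buchbinder, and Naor [3] improved both bounds to $O(\log k)$ and achieved $O(\log^2k)$ in general. Adamaszek, Czumaj, Englert, and Räcke [1] then reached $O(\log k)$ in general, which is the best previous bound known to us. They do not optimize the constant. Their rounding scales the fractional solution by 16 and loses further constant factors in maintaining a distribution over cache states.

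| | $h=k$ | $h\le k$ |
|---|---|---|
| paging | $H_k$, tight [8, 13] | between $(1-o(1))\ln\rho$ and $(2+o(1))\ln\rho$ [16] |
| weighted caching | $O(\log k)$ [2] | $O(\log\rho)$ [2] |
| generalized caching | $O(\log k)$ [1] | $\rho$, deterministic [17] |
| **generalized caching, new** | $\boldsymbol{(2+o(1))\ln k}$ | $\boldsymbol{(2+o(1))\ln\rho}$, and $\boldsymbol{(1+o(1))\ln\rho}$ if $w_{\max}\le k-h$ |

*Table 1. Earlier and new competitive ratios.*

### 1.2 Results and Techniques

**Theorem 1.1.** *Let $\lambda:=2-\min\{1,(k-h)/w_{\max}\}$. There is a randomized online algorithm for generalized caching with cache size $k$ whose expected cost on every request sequence is at most*
$$\Big(\lambda\ln\rho+O\big(1+(\ln\rho)^{0.91}\big)\Big)\cdot\mathrm{OPT}_h .$$
*The constant in the $O$-term is absolute.*

For $h=k$ the ratio is $(2+o(1))\ln k$. If the online cache has spare room for one page of maximum size, then $\lambda=1$, and Young's lower bound [16] shows that the leading constant is optimal. In this regime, arbitrary sizes and costs do not change the first-order term of the competitive ratio.

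Our analysis compares the algorithm with the linear program used in [1, 3], whose optimum we denote by $\mathrm{LP}$. For this benchmark the constant 2 is exact.

**Theorem 1.2.** *For infinitely many $k$, with $h=k$, unit costs, and integer sizes, the following holds. If a randomized online algorithm has expected cost at most $\Gamma\cdot\mathrm{LP}$ plus a constant on every request sequence, then $\Gamma\ge(2-o(1))\ln k$.*

Theorem 1.2 is not a lower bound against $\mathrm{OPT}_k$, and we do not determine the best leading constant for $h=k$. Also, our algorithm does not retain the support of $k^2$ cache states achieved in [1], and we do not analyze its running time.

The factor 2 has a simple static explanation, related to the bucketing argument of Carr et al. [7]. Sample $N$ times the fractional solution, distribute the sampled pages over $N$ bins by list scheduling [9], and evict a random bin. Two bins differ by at most one page, and the knapsack cover inequalities truncate page sizes at the demand. Hence twice the fractional solution suffices.

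The difficulty online is that one change in the sample may reshuffle all bins. We make the reshuffling cost a lower-order term in three steps.

1. We group pages of similar size and cost into *cells*, and we *damp* the fractional solution so that a cell of moderate mass changes its mass slowly. Within such a cell, a sampled page that is requested can usually be replaced by another one, which takes its place in the bin.
2. The remaining mass either lies in nearly empty cells, where it causes little reshuffling, or can be rounded independently without bins.
3. We repair sampling errors with a second, wasteful rounding, which is used with very small probability.

Several ingredients come from earlier work. The linear program and the exponential update are from [2, 3], and the view of dual growth as rent is from [17]. Lemma 3.2 is the balancing technique of [1, 2]. Treating the mass of a group separately from its distribution within the group is in the spirit of [4, 5]. The third step is a dynamic form of randomized rounding with alterations [10, 15]. Our contribution is the damping and the rounding that it permits.

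## 2 THE LINEAR PROGRAM

Let $p_t$ be the page requested at time $t$. Let $B(t)$ be the set of pages requested up to time $t$, and let $r(p,t)$ count the requests to $p$ up to that time. Write $W(S)=\sum_{p\in S}w_p$. The variable $x(p,i)\ge0$ represents an eviction of $p$ after its $i$-th request. The program of [3], for cache size $h$, minimizes $\sum_{p,i}c_p\,x(p,i)$ subject to
$$\sum_{p\in S\setminus\{p_t\}}\min\{w_p,\,W(S)-h\}\;x(p,r(p,t))\ \ge\ W(S)-h \tag{1}$$
for all $t$ and all $S\subseteq B(t)$ with $W(S)>h$. An offline solution must keep pages of $S\setminus\{p_t\}$ of total size at least $W(S)-h$ out of the cache. It therefore satisfies (1), and $\mathrm{LP}\le\mathrm{OPT}_h$.

**Parameters.** Let $\sigma:=k-h+1$. The only property of $\rho$ used in Sections 2 and 3 is $k\le\rho\sigma$. We may thus assume that $\rho$ exceeds a large absolute constant, by increasing it if necessary. Set
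$$L=\ln\rho,\qquad \varepsilon=L^{-1/10},\qquad N=\lceil36\varepsilon^{-2}\ln L\rceil,\qquad K=\frac{N^2}{\varepsilon^2},$$
$$\zeta=\frac{\varepsilon^2}{N^3},\qquad \alpha=L^{-2},\qquad \eta=\frac1{\rho K},\qquad \gamma=(1+\varepsilon)(\lambda+4\varepsilon).$$

We round all positive costs up to powers of $1+\varepsilon$. This multiplies $\mathrm{LP}$ by at most $1+\varepsilon$, which we account for in Section 3.3. A page of cost zero is discarded as soon as another page is requested, and plays no further role.

Let $\hat w_p\ge1$ be $w_p$ rounded down to a power of $1+\varepsilon$. A *cell* $g$ consists of all pages with a common cost $c_g$ and a common rounded size $\hat w_g$. It is *tiny* if $\hat w_g<\sigma/(2N)$. For each cost there are at most $J=O(L/\varepsilon)$ cells that are not tiny. A *scale* is a power of $1+\varepsilon$ in $[\sigma/2,2k]$, so there are $O(L/\varepsilon)$ scales. Since $K=O(L^{0.6}\ln^2L)$, for large $\rho$ we have
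$$\gamma\le3,\qquad N\zeta\le\varepsilon/10,\qquad N\zeta K=1,\qquad J\alpha\le1/K. \tag{2}$$

**The damped fractional solution.** We maintain a set $S$ of pages, initially empty, and a *rent* $u_p\ge0$ for each $p\in S$. A page is *awake* if $p\in S$ and $u_p\ge1$. We set $v_p=\eta\exp(u_p-1)$ for awake pages and $v_p=0$ for all others. Define
$$\mu(m)=\min\{(m-\alpha)^+,\,6N\},\qquad A(m)=\Big(\frac{\alpha}{\alpha+\mu(m)}\Big)^K .$$
The *mass* $m_g$ of cell $g$ is the solution of
$$m=\sum_{p\in g}\min\{\zeta,\,A(m)\,v_p\}. \tag{3}$$
The right-hand side is continuous and non-increasing in $m$, so the solution exists and is unique. For $p\in g$ we put
$$z_p=\min\{\zeta,\,A(m_g)v_p\},\qquad \mu_g=\mu(m_g).$$
The value $z_p$ is the fraction of $p$ that we intend to evict. By (3), increasing some $v_p$ by $\delta$ increases $m_g$ by an amount between $0$ and $\delta$.

Let $\theta=(\alpha/(\alpha+6N))^K$ be the minimum of $A$. We limit the rent to
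$$U:=1+\ln\frac1{\eta\theta}+\frac1{\varepsilon\zeta}=L+O(L^{0.9}\ln^3L). \tag{4}$$

**Procedure 1** fractional-step$(t)$

> Add $p_t$ to $S$ and set $u_{p_t}:=0$. Throughout, $D$ denotes $W(S)-h$.
>
> **while** $W(S)>k$ and $\sum_{p\in S}\min\{\hat w_p,D\}\,z_p<\gamma D$ **do**
>
> - increase a clock $y$ continuously;
> - for each $p\in S\setminus\{p_t\}$, increase $u_p$ at rate $\mathrm du_p/\mathrm dy=\min\{\hat w_p,D\}/c_p$;
> - when $u_p$ reaches $U$, remove $p$ from $S$ (the page *expires*).

The loop terminates, because all these rents grow at a positive rate and $w_{p_t}\le k$. The procedure is deterministic. Let $Y:=\int D\,\mathrm dy$, taken over the whole request sequence.

**Lemma 2.1.** $Y\le(1+\varepsilon)U\cdot\mathrm{LP}$.

*Proof.* Let $x$ be feasible, and integrate (1) for the current set $S$ with respect to $y$. The right-hand side gives $Y$. We have $\min\{w_p,D\}\,\mathrm dy\le(1+\varepsilon)c_p\,\mathrm du_p$, and $u_p$ grows by at most $U$ from one request to $p$ until the next. Hence the coefficient of $x(p,i)$ is at most $(1+\varepsilon)Uc_p$. ∎

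Consider a family of non-negative quantities that start at zero, each attached to a page or a cell. Its *increase* is the total upward movement of these quantities, each weighted by the corresponding cost. Its *variation* counts both directions, and is at most twice the increase.

**Lemma 2.2.**

(a) *The increase of $(z_p)$ is at most $(\gamma+6/K)Y$.*

(b) *The variation of $(\mu_g)$ is at most $12Y/K$.*

(c) *The total cost of all expiring pages is at most $3\varepsilon Y$.*

*Proof.* The loop condition gives
$$\int\sum_pc_pz_p\,\mathrm du_p\le\gamma Y. \tag{5}$$

We first bound the cost of waking pages. While the loop runs, $D':=\max\{D,1\}$ is at least $\sigma/2$. Thus $W(S)=h+D\le3\rho D'$ and
$$\sum_{p\in S}\min\{\hat w_p,D\}\le W(S)\,D/D'\le3\rho D.$$
Each wake-up requires one unit of rent. If $n_g$ is the number of wake-ups in cell $g$, it follows that
$$\eta\sum_gc_gn_g\le3\rho\eta Y=3Y/K. \tag{6}$$

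For a cell $g$, define the potential
$$\Psi_g=K\mu_g+\sum_{p\in g}G\big(A(m_g)v_p\big),\qquad\text{where } G(x)=\int_0^x\frac{\min\{\zeta,s\}}{s}\,\mathrm ds .$$
It is initially zero and always at least $m_g$. Let the $v_p$ change continuously. We have $\mathrm d\ln A(m_g)=-K\,\mathrm d\mu_g/(\alpha+\mu_g)$, and $\mu_g$ changes only while $m_g=\alpha+\mu_g$. Hence $m_g\,\mathrm d\ln A(m_g)=-K\,\mathrm d\mu_g$, and
$$\mathrm d\Psi_g=K\,\mathrm d\mu_g+\sum_{p\in g}z_p\big(\mathrm d\ln v_p+\mathrm d\ln A(m_g)\big)=\sum_{p\in g}\frac{z_p}{v_p}\,\mathrm dv_p. \tag{7}$$
There are three kinds of changes. We treat a jump of $v_p$ as a continuous change of that one variable.

*Growth.* All awake pages of the cell gain rent at the same rate, so their values $v_p$ are multiplied by a common factor. The products $A(m_g)v_p$ therefore also change by a common factor. If $m_g$ increases, this factor exceeds 1 by (3). If $m_g$ is unchanged, then so is $A(m_g)$, and again the factor exceeds 1. Thus no $z_p$ and no $G$-term decreases, and (7) gives
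$$K\,\mathrm d\mu_g\le\mathrm d\Psi_g=\sum_{p\in g}z_p\,\mathrm du_p .$$

*Wake-up.* Here $v_p$ rises from $0$ to $\eta$. Since $z_p\le v_p$, the potential rises by at most $\eta$. Both $m_g$ and $\mu_g$ rise by an amount in $[0,\eta]$. The other pages do not gain mass, and they lose at most $\eta$ in total.

*Request or expiry of an awake page.* Here $v_p$ falls to $0$. Then $m_g$ and $\mu_g$ do not increase, so neither $A(m_g)$ nor the values $z$ of the other pages decrease. Moreover, $z_p/v_p=\min\{\zeta/v_p,A(m_g)\}$ does not decrease along the way. By (7), the potential drops by at least the original value of $z_p$.

For (a), the total upward movement of $z$ in the cell equals its total downward movement plus its final mass. The downward movement at wake-ups is at most $\eta n_g$. The remaining downward movement, together with the final mass, is at most the total rise of $\Psi_g$. That rise is at most $\int\sum_{p\in g}z_p\,\mathrm du_p+\eta n_g$. Multiply by $c_g$, sum over the cells, and apply (5) and (6).

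For (b), the increase of $(\mu_g)$ is at most $\gamma Y/K$ from growth and at most $3Y/K$ from wake-ups.

For (c), an expiring page has $\theta v_p\ge1$, and hence $z_p=\zeta$, during its last $1/(\varepsilon\zeta)$ units of rent. It contributes at least $c_p/\varepsilon$ to the left-hand side of (5). ∎

**Lemma 2.3.** *At the end of step $t$, the vector $z$ is supported on $S\setminus\{p_t\}$, and $|S|\le2k$. If $W(S)>k$, there is a scale $d\ge W(S)-h$ with*
$$\sum_p\min\{\hat w_p/d,\,1\}\,z_p\ge\lambda+4\varepsilon. \tag{8}$$

*Proof.* Only awake pages have positive $z_p$, and $p_t$ is not awake. If $W(S)\le k$, there is nothing more to show. Otherwise
$$\gamma D\le\sum_p\min\{\hat w_p,D\}\,z_p\le\zeta(h+D).$$
This gives $D\le h$ and $|S|\le W(S)\le2k$. Since all $\hat w_p\ge1$, the first inequality remains true if we replace $D$ by $D'=\max\{D,1\}\in[\sigma/2,k]$. Take a scale $d\in[D',(1+\varepsilon)D']$. ∎

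## 3 THE ONLINE ALGORITHM

At the end of each step, the cache consists of $S$ without two random sets, the *main set* $\mathcal M$ and the *reserve set* $\mathcal R$. This section first constructs $\mathcal M$. Section 3.1 constructs $\mathcal R$ and proves that the cache state is valid, and Section 3.2 bounds the cost.

**Procedure 2** online-step$(t)$

> Run fractional-step$(t)$ and split the new vector $z$ into items.
>
> Update the tokens, the bins, and the set $\mathcal M$.
>
> Update the set $\mathcal R$.
>
> Move to the cache state $S\setminus(\mathcal M\cup\mathcal R)$.

**Items.** For a cell $g$, let $T_g$ be the sum of $\mu_{g'}$ over all cells $g'$ with $c_{g'}=c_g$ and $\hat w_{g'}\ge\hat w_g$. Define
$$\kappa_g=\frac{\alpha}{\alpha+\mu_g},\qquad \chi_g=\begin{cases}0&\text{if $g$ is tiny,}\\ \min\{1,\,(2-T_g/(3N))^+\}&\text{otherwise.}\end{cases}$$
Each page $p\in g$ has three *items*, called *rare*, *slow*, and *bulk*, with masses
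$$z_p\chi_g\kappa_g,\qquad z_p\chi_g(1-\kappa_g),\qquad z_p(1-\chi_g),$$
respectively. We denote the mass of item $e$ by $a_e$. Its cost $c_e$ and rounded size $\hat w_e$ are those of its page. Let $s_g$ be the total mass of the slow items of $g$. The movement of $a$ and $s$ is measured between the ends of consecutive steps.

**Lemma 3.1.**

(a) *For each cost, the rare items have total mass at most $1/K$, and the slow items have total mass at most $6N$.*

(b) *The increase of $(a_e)$ is at most $(\gamma+O(1/K))Y$. In particular, its variation is $O(Y)$.*

(c) *The variation of $(s_g)$ is $O(Y/K)$.*

*Proof.* Fix a cost and consider the cells with that cost. If $\chi_g>0$, then $\mu_g\le T_g<6N$, so $\mu_g=(m_g-\alpha)^+$. It follows that every cell has rare mass at most $\alpha$ and slow mass $s_g=\chi_g\mu_g$. Among the cells with $\chi_g>0$, take the one of smallest rounded size. Its value $T_g<6N$ bounds the sum of $\mu$ over all these cells. Together with (2), this proves (a). It also shows that the cells with $\chi_g>0$ have total mass at most $6N+J\alpha\le7N$.

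For (b) and (c), interpolate $z$ linearly between the ends of two consecutive steps. Define $m_g=\sum_{p\in g}z_p$ and $\mu_g,\chi_g,\kappa_g,a_e$ along the segment by the same formulas. All these functions are Lipschitz, and each $\mu_g$ is monotone. Write $\nu=\sum_g|\dot\mu_g|$.

Almost everywhere, $|\dot\chi_g|\le\nu/(3N)$, and $\dot\chi_g=0$ where $\chi_g=0$. Also $m_g\chi_g|\dot\kappa_g|\le|\dot\mu_g|$. Therefore
$$\sum_e(\dot a_e)^+\le\sum_p(\dot z_p)^++2\sum_gm_g\big(|\dot\chi_g|+\chi_g|\dot\kappa_g|\big)\le\sum_p(\dot z_p)^++7\nu$$
and
$$\sum_g|\dot s_g|\le\nu+\sum_g\mu_g|\dot\chi_g|\le3\nu .$$
Integrate, multiply by the cost, sum over all costs and steps, and apply Lemma 2.2. ∎

**Updates.** In each step we move from the old vector $a$ to the new one by *updates* of three kinds:

- a *raise* adds an amount $\delta$ to one item;
- a *drop* subtracts $\delta$ from one item;
- a *transfer* moves $\delta$ from one slow item to another slow item of the same cell.

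In each cell we match decreasing slow items with increasing ones and use transfers for as long as possible. The remaining raises or drops of slow items in $g$ then have total amount equal to the absolute change of $s_g$.

Every coordinate moves monotonically, so intermediate vectors are bounded by the sum of the old and the new vector. Hence the bounds of Lemma 3.1(a) hold throughout up to a factor 2. Likewise, the items of one page have total mass at most $2\zeta$, and always $\delta\le\zeta$.

**Tokens.** Each item $e$ holds a Poisson number of *tokens* with mean $Na_e$, independently of the other items. We maintain this distribution as follows. A raise adds a Poisson number of new tokens with mean $N\delta$. A drop or a transfer selects each token of the decreasing item $e$ independently with probability $\delta/a_e$, and deletes or moves the selected tokens.

Call the added, deleted, or moved tokens *affected*. By Poisson thinning, their number is Poisson with mean $N\delta$ and is independent of the unaffected tokens, which are again independent Poisson variables.

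An item is *active* if it holds a token and this is the only token on the three items of its page. In particular, a page has at most one active item.

**The main set.** The *key* of a rare item is $c_e$, and the key of a slow item is $Kc_e$. We keep the active rare and slow items in a list sorted by non-increasing key. Insertions and deletions preserve the order of the other items.

Call an update *clean* if exactly one token is affected and the one or two pages involved hold no other token. In a clean transfer, the new item takes the position of the old one in the list.

After every update we distribute the list over $N$ bins. We process the items in list order and put each into a bin of currently smallest total rounded size, breaking ties by bin index.

At the start we choose one bin $b^*$ uniformly at random. We also *mark* each page independently with probability $1/N$, once and for all. The set $\mathcal M$ consists of the pages whose active item lies in $b^*$, together with the marked pages whose bulk item is active.

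### 3.1 Ensuring Feasibility

The reserve set is built with the following tool. It is the balancing argument of [1, Section 3.2.1], which goes back to [2]. We include a proof for the form that we need.

**Lemma 3.2.** *Suppose that vectors $f$ with entries $f_p\in[0,1]$ arrive online, starting from zero, and that each has at most $n$ non-zero entries. One can maintain a random subset of the support of $f$ that always has at least $\sum_pf_p-2$ pages. The expected total cost of the pages entering it is at most five times the variation of $f$.*

*Proof.* Draw $\vartheta\in[0,1)$ uniformly once, and let $\bar f_p=\lfloor nf_p+\vartheta\rfloor$. Then $\sum_p\bar f_p/n\ge\sum_pf_p-1$. The expected variation of $\bar f/n$ equals the variation of $f$.

We maintain sets $P_1,\dots,P_n$ such that each page $p$ lies in exactly $\bar f_p$ of them, and we follow one set chosen uniformly at random. Let $C_j=\{p:c_p\ge2^j\}$. We keep every $C_j$ *balanced*, meaning that the numbers $|P_i\cap C_j|$ differ by at most one. Each set then has more than $\sum_p\bar f_p/n-1$ pages.

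Suppose that $\bar f_p$ rises by one, where $2^r\le c_p<2^{r+1}$. Add $p$ to a set that lacks it, and process $j=r,r-1,\dots$ in turn. We keep the following invariant when we reach $j$. All $C_{j'}$ with $j'>j$ are balanced. For all $j'\le j$, the counts for $C_{j'}$ are the original ones, except that one common set $P_i$ has one extra page.

If $C_j$ is unbalanced, then $P_i$ has two more pages of $C_j$ than some $P_{i'}$. Since $C_{j+1}$ is balanced, $P_i\setminus P_{i'}$ contains a page of $C_j\setminus C_{j+1}$. Move this page to $P_{i'}$. This balances $C_j$ and preserves the invariant, with $i'$ in place of $i$.

A decrease of $\bar f_p$ is handled symmetrically, by moving pages into the set that is one page short. In both cases the total cost is at most $c_p+\sum_{j\le r}2^{j+1}\le5c_p$, and we pay a $1/n$ fraction of it in expectation. ∎

Fix a scale $d$. The following definitions depend on $d$, which we omit from the notation. The *weight* of an item is
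$$\omega_e=\begin{cases}\min\{\hat w_e/d,\,1\}&\text{if $e$ is rare or slow,}\\ \min\{\hat w_e/d,\,1/N\}&\text{if $e$ is bulk.}\end{cases}$$
Its *contribution* $Q_e$ is $\omega_e/N$ if $e$ is an active rare or slow item, and $\omega_e$ if $e$ is an active bulk item of a marked page. Otherwise $Q_e=0$.

The total contributions of different pages are independent and lie in $[0,1/N]$. An item is active with probability at least $Na_e\exp(-2N\zeta)$, so
$$\mathbb E[Q_e]\ge(1-2N\zeta)\,\omega_ea_e. \tag{9}$$

Let $\preceq$ order the items by non-increasing $c_e/\omega_e$, with a fixed rule for ties. Put
$$X_e=\sum_{e'\preceq e}\omega_{e'}a_{e'},\qquad Z_e=\sum_{e'\preceq e}Q_{e'} .$$
Consider the window $I=[\lambda+3\varepsilon,\lambda+4\varepsilon]$. Define $b_e\in[0,a_e]$ by
$$\omega_eb_e=\text{length of }\ [X_e-\omega_ea_e,\,X_e]\cap I .$$
Let $\varphi$ be the function that equals 1 on $(-\infty,\lambda]$, equals 0 on $[\lambda+\varepsilon,\infty)$, and is linear in between. Set
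$$f_e=b_e\,\varphi(Z_e),\qquad f_p=\frac6\varepsilon\sum_{e\text{ item of }p}f_e .$$
Thus an item in the window is used only if the items up to it contribute much less than expected. At the end of a step, $f_p\le6z_p/\varepsilon\le1$.

For $i\ge0$, *class* $i$ consists of the pages with $\min\{\hat w_p/d,1\}\in(2^{-i-1},2^{-i}]$. For each class, we apply Lemma 3.2 with $n=\lceil2k\rceil$ and fresh randomness to the values $f_p$ at the ends of the steps. The reserve set $\mathcal R$ is the union of the resulting sets over all classes and all scales.

**Lemma 3.3.** *At the end of every step $t$, the set $S\setminus(\mathcal M\cup\mathcal R)$ contains $p_t$ and has total size at most $k$.*

*Proof.* Both $\mathcal M$ and $\mathcal R$ lie in the support of $z$, which is contained in $S\setminus\{p_t\}$. We may assume that $W(S)>k$. Let $d$ be the scale from Lemma 2.3. Since $d-(k-h)\ge W(S)-k$, it suffices to show that $\mathcal M$ or $\mathcal R$ has total size at least $d-(k-h)$.

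We first claim that
$$\sum_e\omega_ea_e\ge\lambda+4\varepsilon. \tag{10}$$
If every bulk item of positive mass has $\hat w_e\le d/N$, this is (8). Otherwise, some cell $g$ has $\chi_g<1$ and $\hat w_g>d/N\ge\sigma/(2N)$. This cell is not tiny, so $T_g>3N$. The pages of rounded size above $d/N$ therefore have mass more than $3N$. All their items have weight at least $1/N$, so the sum in (10) is at least 3. This proves the claim.

*Case 1: $\sum_eQ_e\ge\lambda$.* Let $\ell$ be the total rounded size in bin $b^*$, and let $w^*=\min\{d,w_{\max}\}$. Every non-empty bin had total rounded size at most $\ell$ just before it received its last item. Hence $\sum\min\{\hat w_e,d\}\le\ell+w^*$ in every bin. Averaging over the bins gives
$$d\sum_{e\text{ rare or slow}}Q_e\le\ell+w^* .$$
The pages that belong to $\mathcal M$ through their bulk item are distinct from those in $b^*$. Their total size is at least $d\sum_{e\text{ bulk}}Q_e$. Using $1\le\lambda\le2$ and $d\ge w^*$, we obtain
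$$W(\mathcal M)\ge\lambda d-w^*\ge d-(2-\lambda)w^*\ge d-(k-h).$$

*Case 2: $\sum_eQ_e<\lambda$.* Then $\varphi(Z_e)=1$ for all $e$. By (10) the window is completely covered, so $\sum_e\omega_ef_e=\varepsilon$. It follows that $\sum_p\min\{\hat w_p/d,1\}f_p\ge6$. Let $F_i$ be the sum of $f_p$ over class $i$. By Lemma 3.2,
$$W(\mathcal R)\ge d\sum_{i\ge0}2^{-i-1}(F_i-2)\ge d\,(3-2)=d.\qquad∎$$

### 3.2 The Cost of Online Updates

#### 3.2.1 Maintaining the Main Set

**Lemma 3.4.** *The expected total cost of the pages entering $\mathcal M$ is at most $(\lambda+O(\varepsilon))Y$.*

*Proof.* In each update, we *charge* $c_e$ for every item $e$ that becomes active or changes its bin. Tokens and bins are independent of $b^*$ and of the marks. Hence the expected cost of the pages entering $\mathcal M$ is at most $1/N$ times the expected total charge.

Fix an update of amount $\delta$, and let $c$ be the common cost of the pages involved. Let $R(x)$ be the total cost of the active rare and slow items of key at most $x$ that belong to *other* pages. This variable is independent of all tokens on the involved pages. Costs are powers of $1+\varepsilon$, so Lemma 3.1(a) gives
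$$\mathbb E[R(x)]\le N\Big(\frac2K\cdot x+12N\cdot\frac xK\Big)\frac{1+\varepsilon}{\varepsilon}=O(\varepsilon x). \tag{11}$$
If the update inserts or deletes only list items of key at most $x$, then all items of larger key keep their bins. The charge for the other pages is then at most $R(x)$.

Nothing changes if no token is affected. The update is clean with probability at most $N\delta$. In that case, the involved pages are charged $c$ for a raise or a transfer, and nothing for a drop. The other pages are charged as follows.

- For a bulk item the list is unchanged, and there is no charge.
- For a transfer, the new item has the same rounded size and position as the old one, and there is no charge.
- For a raise or drop of a rare item, the charge is at most $R(c)$.
- For a raise or drop of a slow item, the charge is at most $R(Kc)$.

In the remaining case, either two or more tokens are affected, or an affected token is accompanied by an unaffected one on the involved pages. This has probability at most
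$$(N\delta)^2/2+N\delta\cdot4N\zeta\le5N^2\zeta\delta,$$
and the charge is at most $2c+R(Kc)$. By (2) and (11), this case adds $O(N\varepsilon c\delta)$ to the expected charge.

We now divide by $N$ and sum over all updates. The terms $c\delta$ from raises and transfers add up to the increase of $a$. The terms $O(\varepsilon c\delta)$ add up to $O(\varepsilon)$ times the variation of $a$. The terms $O(\varepsilon Kc\delta)$ arise only from raises and drops of slow items, and add up to $O(\varepsilon K)$ times the variation of $s$. By Lemma 3.1, the total is
$$(\gamma+O(1/K))Y+O(\varepsilon Y)+O(\varepsilon K)\cdot O(Y/K)=(\lambda+O(\varepsilon))Y.\qquad∎$$

#### 3.2.2 Maintaining the Reserve Set

**Lemma 3.5.** *The expected total cost of the pages entering $\mathcal R$ is $O(\varepsilon Y)$.*

*Proof.* Fix a scale, and consider a raise by $\delta$ of an item $e_0$ of page $p$. Tildes denote values after the raise. We show that
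$$\mathbb E\sum_ec_e|\tilde f_e-f_e|\le6L^{-2}c_p\delta. \tag{12}$$

Only items with $b_e>0$ or $\tilde b_e>0$ matter, and for these $\tilde X_e\ge\lambda+3\varepsilon$. For such an item, let $Z_e^-$ be the part of $Z_e$ that comes from pages other than $p$. The raise does not change it. By (9) and (2),
$$\mathbb E[Z_e^-]\ge(1-2N\zeta)(\lambda+3\varepsilon-2\zeta)\ge\lambda+2\varepsilon .$$
Let $\mathcal B_e$ be the event $Z_e^-<\lambda+\varepsilon$. On this event, $Z_e^-$ is below $1-\varepsilon/3$ times its mean. It is a sum of independent variables in $[0,1/N]$ with mean at least 1, so the Chernoff bound gives
$$\Pr[\mathcal B_e]\le\exp\big(-(\varepsilon/3)^2N/2\big)\le L^{-2}.$$

Outside $\mathcal B_e$ we have $f_e=\tilde f_e=0$. Since $\varphi$ is $1/\varepsilon$-Lipschitz,
$$|\tilde f_e-f_e|\le\mathbf 1_{\mathcal B_e}\Big(|\tilde b_e-b_e|+\frac{b_e}{\varepsilon}\sum_{e'\preceq e,\ e'\text{ item of }p}|\tilde Q_{e'}-Q_{e'}|\Big). \tag{13}$$
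The expression in parentheses depends only on the tokens and the mark of $p$. It is therefore independent of $\mathcal B_e$.

Consider the first term of (13). The intervals of the items before $e_0$ are unchanged. The interval of $e_0$ grows by $\omega_{e_0}\delta$, and all later intervals shift by that amount. Shifting these disjoint intervals is equivalent to shifting $I$ in the opposite direction, so their overlaps with $I$ change by at most $2\omega_{e_0}\delta$ in total. All these items have $c_e/\omega_e\le c_p/\omega_{e_0}$. Hence
$$\sum_ec_e|\tilde b_e-b_e|\le3c_p\delta .$$

For the second term, fix one of the three items $e'$ of $p$. Its contribution changes only if a token is added, which has probability at most $N\delta$. Thus $\mathbb E|\tilde Q_{e'}-Q_{e'}|\le\omega_{e'}\delta$; for the bulk item we also average over the mark. Moreover,
$$\sum_{e\succeq e'}c_eb_e\le\frac{c_p}{\omega_{e'}}\sum_e\omega_eb_e\le\frac{c_p\,\varepsilon}{\omega_{e'}} .$$
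The second terms, weighted by $c_e$, therefore have total expectation at most $3c_p\delta$. Multiplying both bounds by $L^{-2}$ proves (12).

For a drop, the states after and before it have the same joint distribution as the states before and after a raise, so (12) holds again. For a transfer, insert the intermediate state in which the moved tokens are absent. The two halves are distributed as a drop and a raise, and we use the triangle inequality.

By Lemma 3.1(b), the expected variation of $(f_p)$ for one scale is thus $O(L^{-2}Y/\varepsilon)$. Applying Lemma 3.2 and summing over the $O(L/\varepsilon)$ scales gives expected cost $O(Y/(L\varepsilon^2))=O(\varepsilon Y)$. ∎

### 3.3 The Competitive Ratio

*Proof of Theorem 1.1.* By Lemma 3.3, the cache state is always valid. A page of positive cost leaves the cache only if it expires or enters $\mathcal M$ or $\mathcal R$. By Lemmas 2.2(c), 3.4, and 3.5, the expected total cost of all evicted pages is at most $(\lambda+O(\varepsilon))Y$. We apply Lemma 2.1 and (4), and include the factor $1+\varepsilon$ from rounding the costs. The expected eviction cost is then at most
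$$(\lambda+O(\varepsilon))(1+\varepsilon)^2U\cdot\mathrm{LP}=\big(\lambda L+O(L^{0.9}\ln^3L)\big)\cdot\mathrm{LP}. \tag{14}$$

Every loading of a page, except the first, follows an eviction of that page. The first loadings cost at most $\mathrm{OPT}_h$ in total, because we load only pages that have been requested. Since $\mathrm{LP}\le\mathrm{OPT}_h$, the theorem follows. ∎

For a fixed finite set of pages, the first loadings cost only an additive constant. Thus (14) matches the lower bound of Theorem 1.2, which we prove next.

## 4 LOWER BOUNDS

We use uniformly random requests, as in [8, 16]. Take $n$ pages of equal size and unit cost, and fix an integer $1\le b<n$. The sequence first requests every page once and then continues with independent uniform requests. A *phase* of the random part ends as soon as $n-b$ distinct pages have been requested in it. Thus exactly $b$ pages are not requested in a phase, and its expected length is $n(H_n-H_b)$. We stop after $m$ phases.

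Suppose that the online cache holds at most $n-r$ pages. Each random request then misses with conditional probability at least $r/n$. By Wald's identity, every online algorithm has expected cost at least
$$m\,r\,(H_n-H_b). \tag{15}$$

*Proof of Theorem 1.2.* Let all pages have size $w=\lceil\ln n\rceil$, and let $k=h=(n-1)w-1$. The cache holds at most $n-2$ pages, so $r=2$. Choose $b=w+1$.

We construct a fractional solution. Set $x(p,1)=1$ for every page, which satisfies (1) during the first $n$ requests. In each phase, raise the current variable of each of the $b$ unrequested pages to at least $1/w$. This costs at most $1+1/w$ per phase.

Only sets with $n$ or $n-1$ pages have $W(S)>k$. If $|S|=n$, the demand in (1) is $w+1$, and each of the $w+1$ unrequested pages contributes at least 1. If $|S|=n-1$, the demand is 1. At least $w$ unrequested pages lie in $S$, and each contributes at least $1/w$. Hence the solution is feasible, and $\mathrm{LP}\le n+m(1+1/w)$.

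Comparing with (15) and letting $m\to\infty$ gives
$$\Gamma\ge\frac{2(H_n-H_{w+1})}{1+1/w}=(2-o(1))\ln k.\qquad∎$$

The same calculation yields Young's bound [16], which shows that Theorem 1.1 has the optimal leading constant when $\lambda=1$. Take unit sizes and integers $h<k$, and set
$$r=(k-h)\lceil\ln\rho\rceil,\qquad n=k+r,\qquad b=n-h .$$
The offline algorithm loads the $h$ pages of a phase at its start, at cost at most $b$. By (15), the competitive ratio is at least $(r/b)(H_n-H_b)$. Here $r/b\to1$ as $\rho\to\infty$, and
$$H_n-H_b\ge\ln\frac{n+1}{b+1}\ge\ln\frac{\rho}{\ln\rho+2}.$$
The ratio is therefore at least $(1-o(1))\ln\rho$.
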